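\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{The Schatten--von Neumann Learning Rate\\ Characterizes Weak Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tabaghi, de Hoop and Dokmani\'c proved that, for $2<p<\infty$, empirical risk minimization learns the unit ball of $p$-Schatten--von Neumann operators between Hilbert spaces with excess risk $O(N^{-1/p})$. We determine the Banach spaces of inputs to which this theorem extends. On a Banach space the Schatten ball has a smallest and a largest analogue. The smallest keeps the rate $N^{-1/p}$ if and only if the space has weak type 2, and the same is true of the ball defined by approximation numbers. The largest keeps the rate if and only if the space is a weak Hilbert space in the sense of Pisier. It is learnable at all if and only if the space has type greater than $2p/(p+2)$. We also find the exact exponent of the two smaller classes on every Banach space, and the rates of all three on $L_q$ up to constant factors. The lower bounds hold for every proper learner. With the rates squared, they hold for every learner on noiseless data, and they are again sharp.
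\end{abstract}

\section{Introduction}

The signals in an inverse problem are often controlled in a norm that does not come from an inner product. Sparse images and measurements with impulsive noise are two examples \cite{DDD,SKHK}. An operator fitted to such signals is defined on a Banach space.

On a Hilbert space, the decay of singular values governs how much data the fit needs. Tabaghi, de Hoop and Dokmani\'c \cite{THD} showed that operators with singular values in a ball of $\ell_p$ can be learned from $N$ bounded samples, whatever their distribution, with excess squared loss $O(N^{-\min\{1/2,1/p\}})$. In particular, every finite $p$ gives a learnable class.

Schatten--von Neumann classes have classical extensions to Banach spaces \cite{Pietsch}, so both conclusions make sense there. This leads to two questions:
\begin{enumerate}
\item For which input spaces does the rate of \cite{THD} remain true, and what replaces it on the others?
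\item Does a finite Schatten exponent still guarantee learnability?
\end{enumerate}

We keep the Hilbert output space and the squared loss, and we consider $p>2$, the range in which the rate depends on $p$. For the first question, we show that the rate $N^{-1/p}$ survives for the smallest extension exactly on spaces of weak type 2, and for the largest extension exactly on weak Hilbert spaces. Thus the theorem of \cite{THD} holds for all extensions on a Tsirelson-type space that contains no copy of $\ell_2$, but it fails for the largest extension on every $L_q$ with $q\neq2$.

For the second question, we show that the largest extension has a critical exponent determined by the type of the space. From that exponent on, no algorithm learns the class, even without noise.

\subsection{Related work}

The closest results are those of \cite{THD} and of Raman, Subedi and Tewari \cite{RST}. The latter extend the upper bound to online learning and prove the batch lower bound $c\max\{N^{-1/(p-1)},N^{-2/p}\}$. They use diagonal operators with random signs, and our Lemma~\ref{lem:signs} builds on that idea. These papers concern Hilbert spaces, as do Maurer's bounds for multitask learning \cite{Maurer} and the rates under specific data models in \cite{HKNS,MMS,CS}. Adcock \emph{et al.} \cite{ADM} learn operators between Banach spaces, but assume holomorphy and a structured input measure.

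For linear \emph{functionals}, the link between learnability and type is due to Gurvits \cite{Gurvits} and to Mendelson and Schechtman \cite{MS}. That is the rank-one case of our problem, and it accounts for our negative result on spaces of trivial type. Srebro \emph{et al.} \cite{SST} showed that, for smooth scalar losses, noiseless rates are bounded by squared Rademacher complexities up to logarithms. We know of no earlier distribution-free rates for Schatten classes on general Banach spaces.

Weak type, weak cotype and weak Hilbert spaces were developed by Milman and Pisier \cite{MP}, Pisier \cite{Pweak,Pbook} and Mascioni \cite{Mascioni}. Comparisons between approximation numbers, Gaussian norms and summing norms belong to that theory, and our geometric steps adapt its methods. Our contribution is the equivalence with learning rates. The weak and the ordinary notions differ by at most logarithmic factors, so the upper and lower bounds must both be free of logarithmic losses.

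\section{Motivation}

\subsection{Inputs Confined to an Ellipsoid}

Let $X$ be a Banach space with unit ball $B_X$. Suppose that the inputs lie in an ellipsoid $u(B_{\ell_2})\subset B_X$. Learning $T$ then amounts to learning the Hilbert space operator $Tu$, and \cite{THD} applies if $\|Tu\|_{S_p}\le1$. Consider the operators that pass this test for every ellipsoid. They are learnable at the rate $N^{-1/p}$ on each ellipsoid, with the same constant, and the ellipsoids cover $B_X$.

This does not make them learnable on $B_X$. Take the diagonal operators from $\ell_q$ to $\ell_2$ with entries $\pm1$. By the Bennett--Carl inequality \cite{Bennett,Carl}, they pass the test up to a constant when $1/q-1/2\ge1/p$. Yet their signs cannot be learned from inputs spread over very many coordinates.

\subsection{Learning the Inner Product}

One can also enclose $B_X$ in an ellipsoid, which means choosing a contraction $v:X\to\ell_2$, and then fit a Schatten operator to the features $vx$. For a fixed $v$ this is again the problem of \cite{THD}. If $v$ is also chosen from the data, the class becomes a union over all contractions. Our results give the statistical cost of that choice.

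\section{Problem Statement and Main Result}

Throughout, $X$ is a real, separable, infinite-dimensional Banach space, $H=\ell_2$, and $2<p<\infty$. The approximation numbers of an operator are $a_k(T)=\inf\{\|T-F\|:\rank F<k\}$. Between Hilbert spaces they are the singular values $s_k(T)$.

\begin{definition}[Schatten balls on $X$]
For $T:X\to H$ and $s\ge2$, let $\|T\|_s^+$ be the supremum of $\|Tu\|_{S_s}$ over all $n$ and all contractions $u:\ell_2^n\to X$. Set
\begin{align*}
\cT_p^-&=\{Sv:\ v:X\to\ell_2,\ \|v\|\le1,\ \|S\|_{S_p}\le1\},\\
\cT_p^a&=\{T:\ \textstyle\sum_k a_k(T)^p\le1\},\\
\cT_p^+&=\{T:\ \|T\|_p^+\le1\}.
\end{align*}
\end{definition}

All three classes consist of contractions, and they coincide with the Schatten ball when $X$ is a Hilbert space. We have $\cT_p^-\subset\cT_p^a\subset\cT_p^+$. More generally, the ideal property places the unit ball of any operator ideal that agrees isometrically with $S_p$ on Hilbert spaces between $\cT_p^-$ and $\cT_p^+$. These two are Pietsch's inferior and superior extensions \cite{Pietsch}. The class $\cT_p^+$ is also the unit ball of the $(p,2)$-summing operators.

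A learner receives $N$ independent samples from a distribution $P$ on $B_X\times B_H$ and returns a function $\hat h:B_X\to H$. The risk is $L_P(h)=\E_P\|y-h(x)\|^2$. A learner is \emph{proper} for $\cT$ if it always returns a member of $\cT$. A distribution is \emph{noiseless} if $y=Tx$ almost surely for some $T\in\cT$. With independent random signs $\sigma_n$, define
\begin{align*}
\cR_N(\cT)&=\sup_P\ \E\sup_{T\in\cT}\Big|\frac1N\sum_{n=1}^N\sigma_n\|y_n-Tx_n\|^2\Big|,\\
\cE_N(\cT)&=\inf_{\text{proper learners}}\ \sup_P\ \Big(\E L_P(\hat h)-\inf_{T\in\cT}L_P(T)\Big),\\
\cE_N^0(\cT)&=\inf_{\text{all learners}}\ \sup_{P\text{ noiseless}}\ \E L_P(\hat h).
\end{align*}
The first quantity is the Rademacher complexity bounded in \cite{THD}. By empirical risk minimization (ERM) we mean minimization up to an error $N^{-3}$. It can be carried out measurably over a countable, pointwise dense subclass. Symmetrization gives
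\begin{equation}\label{eq:chain}
\cE_N^0(\cT)\le\cE_N(\cT)\le4\cR_N(\cT)+N^{-3}.
\end{equation}
For an exponent $\gamma$, we consider the three statements
\begin{equation}\label{eq:rates}
\cR_N(\cT)=O(N^{-\gamma}),\qquad
\cE_N(\cT)=O(N^{-\gamma}),\qquad
\cE_N^0(\cT)=O(N^{-2\gamma}).
\end{equation}

Our main result is the following table. Each entry is a necessary and sufficient condition on $X$.
\begin{center}
\begin{tabular}{lll}
\toprule
Class & $\cE_N\to0$ & Any one of \eqref{eq:rates} with $\gamma=1/p$\\
\midrule
$\cT_p^-$ or $\cT_p^a$ & type greater than $1$ & weak type $2$\\
$\cT_p^+$ & type greater than $2p/(p+2)$ & weak Hilbert space\\
\bottomrule
\end{tabular}
\end{center}

\section{Learnability Theorems}

We first recall the geometric notions and the published results that we use. We then state the theorems and the lemmas behind their upper bounds. Constants $c,C>0$ may depend on $X$ and on the exponents, but never on a sample size or a dimension. We write $r'$ for the conjugate exponent of $r$, and $g$ for a standard Gaussian vector.

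\subsection{Preliminaries}

The space $X$ has \emph{type} $r\in[1,2]$ if $\E\|\sum\sigma_ix_i\|\le C(\sum\|x_i\|^r)^{1/r}$ for all finite sequences. It has \emph{cotype} $q\in[2,\infty)$ if $(\sum\|x_i\|^q)^{1/q}\le C\,\E\|\sum\sigma_ix_i\|$. Let $r(X)$ be the supremum of the types of $X$. For $q<\infty$, the space $L_q=L_q[0,1]$ has type $r(L_q)=\min\{q,2\}$ and cotype $\max\{q,2\}$.

For $u:\ell_2^n\to X$ and $v:X\to\ell_2^n$, put
\[
\ell(u)=(\E\|ug\|^2)^{1/2},\qquad \ell^*(v)=\sup\{\Tr(vu):\ell(u)\le1\}.
\]

\begin{definition}[\cite{MP,Pweak,Mascioni}]
The space $X$ has \emph{weak type} $r\in(1,2]$ if $a_k(v)\le Ck^{-1/r'}\ell^*(v)$ for all $n,k,v$. It has \emph{weak cotype} $q\in[2,\infty)$ if $a_k(u)\le Ck^{-1/q}\ell(u)$ for all $n,k,u$. It is a \emph{weak Hilbert space} if it has weak type $2$ and weak cotype $2$.
\end{definition}

If $v$ has finite rank and maps into a Hilbert space, then $a_k(v)$ is the minimum of $\|(I-\Pi)v\|$ over orthogonal projections $\Pi$ of rank less than $k$. A greedy choice therefore gives orthonormal $e_1,\dots,e_k$ with $\|v^*e_i\|\ge a_k(v)$. Testing $\ell^*(v)$ on vectors that almost norm these functionals shows that type $r$ implies weak type $r$. The same greedy choice for $u$ shows that cotype $q$ implies weak cotype $q$.

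For every integer $m\ge1$, such a $v$ is a finite sum $\sum_{j\ge0}\Pi_jv$, where the $\Pi_j$ are mutually orthogonal projections and
\begin{equation}\label{eq:dyadic}
\rank\Pi_j<m2^j\quad(j\ge0),\qquad \|\Pi_jv\|\le a_{m2^{j-1}}(v)\quad(j\ge1).
\end{equation}
To see this, take an optimal subspace $E_j$ for $a_{m2^j}(v)$, and let $\Pi_j$ project onto $(E_0+\dots+E_j)\ominus(E_0+\dots+E_{j-1})$.

We use the contraction principle for Rademacher averages \cite{LT} and the following results.
\begin{itemize}
\item[(F1)] \cite{MaP} If $r(X)=1$, then for every $m$ there are $x_1,\dots,x_m\in B_X$ with $\|\sum b_ix_i\|\ge\frac12\|b\|_1$ for all $b$.
\item[(F2)] \cite{PK,MaP} Let $r=r(X)>1$. Then $X$ is $K$-convex, so $\ell(v^*)\le C\ell^*(v)$ for all $v:X\to\ell_2^n$, and the infimum of the cotypes of $X^*$ is $r'$. Hence for every $m$ there are $f_1,\dots,f_m\in X^*$ with $\frac23\|b\|_{r'}\le\|\sum b_if_i\|\le\|b\|_{r'}$ for all $b$.
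\item[(F3)] \cite{MP} Suppose that every finite-dimensional $E\subset X$ has a subspace of dimension at least $\frac12\dim E$ that is $C$-isomorphic to a Euclidean space. Then $X$ has weak cotype $2$.
\item[(F4)] (Chevet's inequality \cite{LT}.) If $u$ maps $\ell_2^k$ into a Banach space and $\Gamma$ is a $k\times n$ standard Gaussian matrix, then $\E\|u\Gamma\|\le\ell(u)+\sqrt n\,\|u\|$.
\item[(F5)] \cite[Theorem 4.4]{RV} There are absolute constants $c_0,C$ with the following property. If $\cF\subset[0,1]^n$ has fat-shattering dimension at most $d\in[1,n]$ at scale $c_0$, then $\cF$ has a $\frac14$-net in the supremum norm of cardinality at most $\exp(Cd\log^2(2n/d))$.
\end{itemize}

\subsection{Rates and the Geometry of the Input Space}

\begin{theorem}[The smaller classes]\label{thm:inner}
Let $\cT$ be $\cT_p^-$ or $\cT_p^a$, let $1<r\le2$, and put $\gamma=2/(pr')$. Each statement in \eqref{eq:rates} holds if and only if $X$ has weak type $r$. If $r(X)=r$, then
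\[
\cE_N(\cT)=N^{-\gamma+o(1)},\qquad \cE_N^0(\cT)=N^{-2\gamma+o(1)}.
\]
If $r(X)=1$, then $\cE_N^0(\cT)\ge1/4$ for every $N$.
\end{theorem}

\begin{theorem}[Weak Hilbert spaces]\label{thm:outer}
Let $\cT=\cT_p^+$ and $\gamma=1/p$. Each statement in \eqref{eq:rates} holds if and only if $X$ is a weak Hilbert space.
\end{theorem}

\begin{theorem}[Critical exponent]\label{thm:threshold}
If $r(X)>2p/(p+2)$, then $\cR_N(\cT_p^+)\to0$. Otherwise $\inf_N\cE_N^0(\cT_p^+)>0$.
\end{theorem}

\begin{theorem}[Lebesgue spaces]\label{thm:Lq}
Let $X=L_q$ with $1<q<\infty$. Then $\cE_N(\cT)\asymp N^{-\gamma}$ and $\cE_N^0(\cT)\asymp N^{-2\gamma}$, where $\gamma$ is given by
\begin{center}
\begin{tabular}{lcc}
\toprule
& $1<q\le2$ & $2\le q<\infty$\\
\midrule
$\cT_p^-$ or $\cT_p^a$ & $2/(pq')$ & $1/p$\\
$\cT_p^+$ & $(1/p+1/2-1/q)_+$ & $2/(pq)$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

ERM attains all the upper bounds.

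\begin{remark}
The 2-convexified Tsirelson space is a weak Hilbert space that contains no isomorphic copy of $\ell_2$ \cite[Chapter 13]{Pbook}. By Theorem~\ref{thm:outer}, the rate of \cite{THD} holds there for every extension of $S_p$. By Theorem~\ref{thm:inner}, no infinite-dimensional input space has a better exponent.
\end{remark}

\begin{remark}
Learnability of $\cT_p^+$ depends only on type, but its rate does not. The spaces $L_q$ with $2\le q<\infty$ all have type $2$, and their exponents tend to zero as $q$ grows.
\end{remark}

The upper bounds go through the quantity
\[
\rho_N(\cD)=\frac1N\sup_{x_i\in B_X,\ y_i\in B_H}\Big(\E\sup_{T\in\cD}\sum_{i=1}^N\sigma_i\ip{Tx_i}{y_i}+\E\sup_{T\in\cD}\sum_{i=1}^N\sigma_i\|Tx_i\|\Big).
\]
We call its two parts the \emph{linear term} and the \emph{norm term}. Let $\alpha_k$ be the supremum of $a_k(T)$ over the finite-rank members of $\cT_p^+$.

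\begin{lemma}\label{lem:rho}
\begin{enumerate}
\item[(i)] If $X$ has weak type $r$, then $\rho_N(\cT_p^a)\le CN^{-2/(pr')}$.
\item[(ii)] For every $X$, we have $\rho_N(\cT_p^+)\le C\sum_{j\ge0:\,2^j\le N}\sqrt{2^j/N}\,\alpha_{2^j}$.
\item[(iii)] If $X$ has weak type $r$ and weak cotype $q$, and $\gamma=\frac2{pq}+\frac12-\frac1r>0$, then $\alpha_k\le Ck^{-\gamma}$ and $\rho_N(\cT_p^+)\le CN^{-\gamma}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:erm}
Let $\cD$ be $\cT_p^a$ or $\cT_p^+$, and let $0\in\cT\subset\cD$. Then $\cR_N(\cT)\le N^{-1/2}+4\rho_N(\cD)$. If $\rho_N(\cD)=O(N^{-\gamma})$ with $0<\gamma<1/2$, then all three statements in \eqref{eq:rates} hold, with ERM as the learner.
\end{lemma}

\section{The Hard Distributions}\label{sec:hard}

In this section $\cT$ is one of the three Schatten balls. On a Hilbert space, lower bounds come from orthonormal inputs. We use the following substitute.

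\begin{definition}[Flat map]
A contraction $w:X\to\ell_2^m$ is \emph{flat} if there are $x_1,\dots,x_m\in B_X$ with $\ip{wx_i}{e_i}\ge1/2$ for all $i$.
\end{definition}

For a flat map and an orthogonal projection $\Pi$ of rank at most $m/16$,
\begin{equation}\label{eq:residual}
\frac1m\sum_i\|(I-\Pi)wx_i\|\ge\frac12-\frac1m\sum_i\|\Pi e_i\|\ge\frac12-\sqrt{\frac{\rank\Pi}{m}}\ge\frac14 .
\end{equation}
Every operator whose approximation numbers decay slowly gives rise to a flat map.

\begin{lemma}\label{lem:flatten}
Let $v:X\to\ell_2^n$ be nonzero, $0<\beta\le1/2$, and $M=\max_kk^\beta a_k(v)$. There are an integer $m$ and a contraction $J:\ell_2^n\to\ell_2^m$ such that $w=(m^\beta/M)Jv$ is flat.
\end{lemma}

\begin{proof}
Let $k$ attain the maximum, and put $m=\lceil k/2\rceil$. Choose $\Pi$ of rank less than $m$ so that $v_0=(I-\Pi)v$ has norm $a_m(v)\le Mm^{-\beta}$. Then
\[
a_m(v_0)\ge a_{2m-1}(v)\ge a_k(v)\ge M(2m)^{-\beta}>\tfrac12Mm^{-\beta}.
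\]
Choose orthonormal $h_1,\dots,h_m$ with $\|v_0^*h_i\|\ge a_m(v_0)$, and set $Jz=(\ip{(I-\Pi)z}{h_i})_{i\le m}$.
\end{proof}

For agnostic lower bounds we use an offset Rademacher average in the sense of \cite{LRS},
\[
G_m=\sup_{x_i\in B_X,\ y_i\in B_H}\E\sup_{T\in\cT}\sum_{i=1}^m\big(2\sigma_i\ip{Tx_i}{y_i}-\|Tx_i\|^2\big).
\]
Padding with zero vectors shows that $G_m$ is nondecreasing. Also $G_m\le m$ and $G_m\le2m\rho_m(\cT)$.

\begin{lemma}\label{lem:signs}
For all $m$ and $N$, we have $\cE_N(\cT)\ge(G_m-G_N)/m$.
\end{lemma}

\begin{proof}
Fix the $x_i$ and $y_i$, draw $\sigma$, and let $P_\sigma$ be the law of $(x_i,\sigma_iy_i)$ for a uniform index $i\le m$. For any $h$,
\[
m\big(L_{P_\sigma}(0)-L_{P_\sigma}(h)\big)=\sum_{i=1}^m\big(2\sigma_i\ip{h(x_i)}{y_i}-\|h(x_i)\|^2\big).
\]
Take $h=\hat h$ and condition on the sampled indices. The sign of an unsampled index is independent of $\hat h$, so its term has nonpositive mean. Since $\hat h\in\cT$, the sampled indices contribute at most $G_N$ in mean. For suitable $x_i$ and $y_i$, the mean of the supremum of the whole sum over $\cT$ is arbitrarily close to $G_m$.
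\end{proof}

The next lemma is the main construction. A Gaussian matrix compresses a flat map to rank about $\ell(w^*)^2$ and keeps its norm bounded. The Schatten norm is then determined by this rank, while the learner still has to deal with $m$ separate inputs.

\begin{lemma}\label{lem:hard}
Let $w:X\to\ell_2^m$ be flat, and let $\lambda=\ell(w^*)^{-2/p}$. If $\cT=\cT_p^+$, one may instead take $\lambda=1/\|w\|_p^+$. Then
\[
G_m\ge c\lambda m,\qquad \cE_N^0(\cT)\ge c\lambda^2\quad\text{for }N\le m/16.
\]
Consequently, if any statement in \eqref{eq:rates} holds with $0<\gamma<1$, then $\lambda\le Cm^{-\gamma}$ for all flat maps.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a $k\times m$ standard Gaussian matrix. Put $S_\Gamma=\Gamma w/\sqrt k$, and regard $\ell_2^k$ as a subspace of $H$. Note that $\ell(w^*)$ and $\|w\|_p^+$ are at least $\|w\|\ge1/2$, so $\lambda\le2$.

For the first choice of $\lambda$, take $k=\lceil\ell(w^*)^2\rceil\le5\ell(w^*)^2$. Applying (F4) to $w^*$ gives $\E\|S_\Gamma\|\le2$. Any operator of rank at most $k$ and norm at most $k^{-1/p}$ lies in $\cT_p^-$. For the second choice, take $k=m$. Then $\E\|S_\Gamma\|_p^+\le\|w\|_p^+\,\E\|\Gamma\|/\sqrt m\le2\|w\|_p^+$. In both cases Markov's inequality gives $\eta=c\lambda\le1/3$ such that
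\[
\Pr(\eta S_\Gamma\notin\cT)\le10^{-4}.
\]
Call $\Gamma$ \emph{good} if $\eta S_\Gamma\in\cT$. Let $T_\Gamma=\eta S_\Gamma$ if $\Gamma$ is good, and $T_\Gamma=0$ otherwise.

\emph{The bound on $G_m$.} Use the inputs $x_i$ from the definition of flatness, and the outputs $y_i=\Gamma e_i/\|\Gamma e_i\|$, which do not depend on $\sigma$. The matrix $\Gamma_\sigma=\Gamma\operatorname{diag}(\sigma)$ has the same law as $\Gamma$. Put $Z=m^{-1}\sum_i\sigma_i\ip{S_{\Gamma_\sigma}x_i}{y_i}$. Since the columns of $\Gamma$ are independent and centered,
\[
\E Z=\frac1m\sum_i\ip{wx_i}{e_i}\frac{\E\|\Gamma e_i\|}{\sqrt k}\ge\frac12\sqrt{\frac2\pi},\qquad
\E Z^2\le\frac1m\sum_i\E\|S_{\Gamma_\sigma}x_i\|^2\le1.
\]
By Cauchy--Schwarz, discarding the event that $\Gamma_\sigma$ is bad lowers $\E Z$ by at most $10^{-2}$, which leaves more than $1/3$. Use $T_{\Gamma_\sigma}$ in the definition of $G_m$ and average over $\Gamma$. This gives $G_m/m\ge2\eta/3-\eta^2\ge\eta/3$.

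\emph{The noiseless bound.} Let the input be $x_i$ for a uniform index $i$, and let the target be $T_\Gamma$. Condition on the sampled indices and on the learner's internal randomness. Let $\Pi$ project onto the span of the sampled vectors $wx_i$. The matrix $\Gamma'=\Gamma(2\Pi-I)$ has the same law as $\Gamma$. When both are good, they produce the same training set. The learner's two risks then add up to at least $2\eta^2V$, where
\[
V=\frac1{mk}\sum_i\|\Gamma(I-\Pi)wx_i\|^2 .
\]
By \eqref{eq:residual}, $1/16\le\E V\le1$. Since $V$ is a nonnegative Gaussian quadratic form, $\E V^2\le3$. Hence the mean risk is at least $\eta^2(1/16-\sqrt{6\cdot10^{-4}})\ge\eta^2/32$.

\emph{The consequence.} If $\cE_N^0=O(N^{-2\gamma})$, take $N=\lfloor m/16\rfloor$; the case $m<16$ is trivial. If $\cE_N=O(N^{-\gamma})$, Lemma~\ref{lem:signs} gives $G_{2N}\le G_N+CN^{1-\gamma}$. Summing over powers of two yields $G_m\le Cm^{1-\gamma}$. The statement about $\cR_N$ implies the one about $\cE_N$ by \eqref{eq:chain}.
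\end{proof}

We finish the section with two explicit families of flat maps.

\begin{lemma}\label{lem:examples}
\begin{enumerate}
\item[(i)] If $r=r(X)>1$, then for every $m$ there is a flat $w:X\to\ell_2^m$ with $\ell(w^*)\le Cm^{1/r'}$ and $\|w\|_p^+\le Cm^{(1/p+1/2-1/r)_+}$.
\item[(ii)] If $X=L_q$ with $2\le q<\infty$, and $m$ is a power of two, there is a flat $w:X\to\ell_2^m$ with $\|w\|_p^+\le m^{2/(pq)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $w=(f_i)_{i\le m}$ from (F2). It is a contraction into $\ell_r^m$, and it is flat because $\|f_i\|\ge2/3$. Moreover $\ell(w^*)^2\le\E\|g\|_{r'}^2\le r'm^{2/r'}$.

The last bound is a form of the Bennett--Carl inequality, which we verify directly. Let $A=wu$ with $\|u\|\le1$. For any positive semidefinite $m\times m$ matrix $D$,
\[
\Tr(AA^*D)=\E\|A^*D^{1/2}g\|^2\le\E\|D^{1/2}g\|_{r'}^2\le r'\Big(\sum_iD_{ii}^{r'/2}\Big)^{2/r'}\le r'\|D\|_{S_{r'/2}}.
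\]
By duality, $\|A\|_{S_s}\le\sqrt{r'}$ for $1/s=1/r-1/2$. Since $\rank A\le m$, H\"older's inequality gives the claim.

(ii) There is a contraction from $L_q$ onto $\ell_q^m$ with an isometric right inverse, so we may work in $\ell_q^m$. Let $U$ be an orthogonal matrix with entries $\pm m^{-1/2}$, and put $w=m^{1/q-1/2}U$. This is a contraction into $\ell_2^m$, and it maps the unit vectors $m^{1/2-1/q}U^*e_i$ to $e_i$. If $\|u\|\le1$, then
\[
\|wu\|_{S_p}^p\le\|wu\|_{S_2}^2=m^{2/q-1}\sum_i\|u^*e_i\|^2\le m^{2/q}.\qedhere
\]
\end{proof}

\section{Proofs of Formal Results}

\subsection{Proof of Theorem~\ref{thm:inner}}

Suppose first that $r(X)=1$. By (F1) and the Hahn--Banach theorem, for every sign vector $\sigma$ there is $f_\sigma\in B_{X^*}$ with $f_\sigma(x_i)=\sigma_i/2$. The operators $f_\sigma(\cdot)e_1$ lie in $\cT_p^-$. With random $\sigma$ and a uniform input $x_i$, any learner has mean loss at least $1/4$ on every unsampled point. Letting $m\to\infty$ gives $\cE_N^0\ge1/4$.

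If $X$ has weak type $r$, then Lemmas~\ref{lem:rho}(i) and~\ref{lem:erm} give all of \eqref{eq:rates}.

Conversely, suppose that one statement in \eqref{eq:rates} holds. Then $r(X)>1$ by the first paragraph and \eqref{eq:chain}. By Lemma~\ref{lem:hard}, every flat map satisfies $\ell(w^*)\ge cm^{1/r'}$. Given a nonzero $v:X\to\ell_2^n$, apply Lemma~\ref{lem:flatten} with $\beta=1/r'$. We get
\[
cm^{1/r'}\le\ell(w^*)\le m^{1/r'}\ell(v^*)/M.
\]
By (F2), $\max_kk^{1/r'}a_k(v)=M\le C\ell^*(v)$. This is weak type $r$. The argument applies equally to $\cT=\cT_p^+$.

Finally, let $r(X)=r$. The space has every type below $r$, so $\rho_N(\cT_p^a)\le N^{-\gamma+o(1)}$, and Lemma~\ref{lem:erm} gives the upper bounds. Lemmas~\ref{lem:hard} and~\ref{lem:examples}(i) give $\cE_N^0\ge cN^{-2\gamma}$, and $G_m\ge cm^{1-\gamma}$ for all $m$. Since $G_N\le N^{1-\gamma+o(1)}$, some $m=N^{1+o(1)}$ has $G_m\ge2G_N$. Lemma~\ref{lem:signs} then gives $\cE_N\ge N^{-\gamma-o(1)}$. \qed

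\subsection{Proof of Theorem~\ref{thm:outer}}

For a weak Hilbert space, apply Lemma~\ref{lem:rho}(iii) with $r=q=2$, and then Lemma~\ref{lem:erm}.

Conversely, suppose that one statement in \eqref{eq:rates} holds with $\gamma=1/p$. The preceding proof shows that $X$ has weak type $2$. Lemma~\ref{lem:hard} also gives $\|w\|_p^+\ge cm^{1/p}$ for every flat map. Since $w$ is a contraction,
\begin{equation}\label{eq:two}
(\|w\|_2^+)^2\ge(\|w\|_p^+)^p\ge cm.
\end{equation}

Let $E\subset X$ have dimension $n$. John's theorem and the Hahn--Banach theorem give finitely many $f_j\in B_{X^*}$ and weights $c_j\ge0$ such that $\sum c_j=n$ and $\|x\|^2\le\sum c_jf_j(x)^2$ on $E$. Put $v=(\sqrt{c_j}f_j)_j$. For a contraction $u$ we have $\|vu\|_{S_2}^2=\sum c_j\|u^*f_j\|^2\le n$, so $\|v\|_2^+\le\sqrt n$.

Apply Lemma~\ref{lem:flatten} to $v$ with $\beta=1/2$. By \eqref{eq:two}, $cm\le mn/M^2$. Thus $a_k(v)\le C\sqrt{n/k}$ for all $k$. In particular, there is a projection $\Pi$ of rank at most $n/2$ with $\|(I-\Pi)v\|\le C$. The subspace $E\cap\ker\Pi v$ has dimension at least $n/2$, and on it $\|x\|\le\|vx\|\le C\|x\|$. By (F3), $X$ has weak cotype $2$. \qed

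\subsection{Proof of Theorem~\ref{thm:threshold}}

The case $r(X)=1$ follows from Theorem~\ref{thm:inner}. If $1<r(X)\le2p/(p+2)$, then Lemma~\ref{lem:examples}(i) gives flat maps in every dimension with $\|w\|_p^+\le C$. Lemma~\ref{lem:hard} gives $\cE_N^0\ge c$.

Now let $X$ have type $r>2p/(p+2)$, that is, $1/r-1/2<1/p$. By Lemmas~\ref{lem:rho}(ii) and~\ref{lem:erm}, it suffices to prove that $\alpha_k\to0$. We use a finite form of an argument of Brunel and Sucheston \cite{BS}.

Suppose that $\alpha_k>\varepsilon>0$ for all $k$. For any $m$, choose a finite-rank $v\in\cT_p^+$ with $a_m(v)>\varepsilon$. Choose $x_1,\dots,x_m\in B_X$ so that each $vx_j$ is at distance more than $\varepsilon$ from the span of the earlier ones.

Fix $n$ and put $L=2n+1$. To each tuple $j_1<\dots<j_{2n}$ assign the function
\[
b\mapsto\Big\|\sum_{i=1}^nb_i(x_{j_{2i-1}}-x_{j_{2i}})\Big\|,\qquad b\in[-1,1]^n.
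\]
These functions are bounded and Lipschitz, with constants that depend only on $n$. They can therefore be divided into classes of uniform diameter at most $1/L$, whose number depends only on $n$. For large $m$, Ramsey's theorem gives $n(L+1)$ points all of whose tuples fall in one class. Label these points, in lexicographic order, as $x_{i,l}$ with $1\le i\le n$ and $0\le l\le L$. Put $z_i=x_{i,0}-x_{i,1}$.

For $I\subset\{1,\dots,n\}$ and $1\le l\le L$,
\[
\Big\|\sum_{i\in I}b_iz_i+\sum_{i\notin I}b_i(x_{i,l-1}-x_{i,l})\Big\|\le\Big\|\sum_{i=1}^nb_iz_i\Big\|+\frac1L .
\]
Average over $l$. The second sum telescopes to a vector of norm at most $2n/L$, so $\|\sum_{i\in I}b_iz_i\|\le\|\sum_ib_iz_i\|+1$. Apply this to the coefficients $\sigma_ib_i$ and the two sets $\{i:\sigma_i=\pm1\}$, and average over $\sigma$. We obtain
\[
\Big\|\sum_ib_iz_i\Big\|\le2\,\E\Big\|\sum_i\sigma_ib_iz_i\Big\|+2\le C\|b\|_r+2.
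\]
Hence the operator $u:\ell_2^n\to X$ with $ue_i=z_i$ has norm at most $Cn^{1/r-1/2}$. Since $\|vz_i\|>\varepsilon$,
\[
\varepsilon n^{1/p}\le n^{1/p-1/2}\|vu\|_{S_2}\le\|vu\|_{S_p}\le Cn^{1/r-1/2}.
\]
This is false for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:Lq}}

The case $\gamma=0$ is Theorem~\ref{thm:threshold}. Otherwise, the type and cotype of $L_q$ give $\rho_N\le CN^{-\gamma}$ by Lemma~\ref{lem:rho}, and Lemma~\ref{lem:erm} gives the upper bounds.

For every power of two $m$, Lemma~\ref{lem:examples} supplies a flat map with $\lambda\ge cm^{-\gamma}$. Choose $m\in[AN,2AN]$ for a constant $A\ge16$. Lemma~\ref{lem:hard} gives $\cE_N^0\ge cm^{-2\gamma}$ and $G_m\ge cm^{1-\gamma}$. Since $G_N\le CN^{1-\gamma}$, a large enough $A$ ensures $G_m\ge2G_N$. Lemma~\ref{lem:signs} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:rho}}

Fix $x_i\in B_X$ and $y_i\in B_H$ for $i\le N$. Composing $T$ with the projection onto the span of the $Tx_i$, we may assume that $\rank T\le N$. We handle the norm term with the identity
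\begin{equation}\label{eq:gauss}
\|Tx\|=\sqrt{\pi/2}\ \E_g|(T^*g)(x)|,
\end{equation}
where $g$ is a standard Gaussian vector in the range of $T$.

\paragraph{Part (i).}
We begin with a scalar inequality. Let $z_1,\dots,z_N\in X$, let $f_\sigma\in X^*$ depend arbitrarily on $\sigma$, and put $F^2=\E\|f_\sigma\|^2$. We claim that, for $1\le m\le N$,
\begin{equation}\label{eq:local}
\begin{split}
\E\sum_i\sigma_if_\sigma(z_i)\le{}&\sqrt m\,\Big(\E\sum_if_\sigma(z_i)^2\Big)^{1/2}\\
&+CFN^{1/2-1/r'}\log\frac{2N}m\,\Big(\sum_i\|z_i\|^2\Big)^{1/2}.
\end{split}
\end{equation}

Define $v:X\to\ell_2^N$ by $(vx)_i=\E\,\sigma_if_\sigma(x)$. Bessel's inequality gives $\|vx\|^2\le\E f_\sigma(x)^2$. For $u:\ell_2^N\to X$,
\[
\Tr(vu)=\E f_\sigma(u\sigma)\le F(\E\|u\sigma\|^2)^{1/2}\le\sqrt{\pi/2}\,F\,\ell(u).
\]
Weak type $r$ therefore gives $a_k(v)\le CFk^{-1/r'}$. With the projections from \eqref{eq:dyadic}, the left side of \eqref{eq:local} equals
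\[
\sum_j\sum_i\ip{\Pi_jvz_i}{\Pi_je_i}\le\sum_j\sqrt{m2^j}\,\Big(\sum_i\|\Pi_jvz_i\|^2\Big)^{1/2}.
\]
The summand $j=0$ is bounded by the first term of \eqref{eq:local}. The other summands vanish unless $m2^{j-1}\le N$, and each is at most $CFN^{1/2-1/r'}(\sum\|z_i\|^2)^{1/2}$. This proves the claim.

Next we treat one scale of ranks. Fix $\theta\in(2/p,1)$, and for $j\ge1$ put
\[
t_j=2^{j/2}N^{-1/r'},\qquad\kappa_j=\min\{1,t_j^\theta\},
\]
\[
\cK_j=\Big\{f\in X^*:\ \|f\|\le2^{j/2},\ \frac1N\sum_if(x_i)^2\le1\Big\}.
\]
We claim that
\begin{equation}\label{eq:scale}
\E\sup_{f\in\cK_j}\sum_i\sigma_if(x_i)\le CN\kappa_j,\qquad
\E\sup_{\substack{\|T\|\le1\\ \rank T\le2^j}}\sum_i\sigma_i\ip{Tx_i}{y_i}\le CN\kappa_j.
\end{equation}
Both bounds are trivial if $t_j>1$. Otherwise take $m=\lceil t_j^2N\rceil$, and note that $t_j^2N\ge1$. With $z_i=x_i$, inequality \eqref{eq:local} bounds the first expectation by $CNt_j\log(2/t_j)\le CN\kappa_j$.

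For the second, choose any admissible $T_\sigma$ for each $\sigma$. Let $g$ be Gaussian in a finite-dimensional space containing their ranges and the $y_i$. Put $f_\sigma=T_\sigma^*g$ and $z_i=\ip g{y_i}x_i$. Then
\[
\E_gf_\sigma(z_i)=\ip{T_\sigma x_i}{y_i},\quad
\E_gf_\sigma(z_i)^2\le3,\quad
\E_g\|f_\sigma\|^2\le2^j,\quad
\E_g\|z_i\|^2\le1.
\]
Averaging \eqref{eq:local} over $g$ and using Cauchy--Schwarz gives the same bound.

It remains to add the scales. The numbers $\delta_j=2^{-j/p}\kappa_j$ increase geometrically while $2^j\le N^{2/r'}$, and they decrease geometrically afterwards. Hence
\begin{equation}\label{eq:sum}
\sum_j\delta_j\le\Big(\sum_j\sqrt{\delta_j}\Big)^2\le CN^{-2/(pr')}.
\end{equation}
By \eqref{eq:dyadic} with $m=1$, a finite-rank $T\in\cT_p^a$ is a finite sum $2\sum_{j\ge1}2^{-j/p}T_j$, where $T_j$ is a contraction of rank at most $2^j$. So \eqref{eq:scale} and \eqref{eq:sum} bound the linear term.

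For the norm term, let $\cK$ be the set of finite sums $\sum_j2^{-j/p}\delta_j^{-1/2}f_j$ with $f_j\in\cK_j$. By \eqref{eq:scale},
\[
\E\sup_{f\in\cK}\sum_i\sigma_if(x_i)\le CN\sum_j\sqrt{\delta_j}.
\]
Let $b_j$ be the least number with $T_j^*g\in b_j\cK_j$, so that $\E_gb_j\le2$. Then $T^*g\in b\cK$ for $b=2\sum_j\sqrt{\delta_j}\,b_j$. By \eqref{eq:gauss},
\[
\sum_i\sigma_i\|Tx_i\|\le C\Big(\sum_j\sqrt{\delta_j}\Big)\sup_{f\in\cK}\sum_i\sigma_i|f(x_i)|.
\]
The right side does not depend on $T$. The contraction principle and \eqref{eq:sum} finish part (i).

\paragraph{Part (ii).}
We reduce to a Hilbert--Schmidt ball by an extremal change of coordinates, in the spirit of Lewis \cite{Lewis}. For $T\in\cT_p^+$, let $A_T:\ell_2^N\to H$ have columns $Tx_i$. The Gram matrices $A_T^*A_T$ form a convex set. Indeed, the triangle inequality in $S_{p/2}$ shows that $x\mapsto(\sqrt t\,T_1x,\sqrt{1-t}\,T_2x)\in H\oplus H\cong H$ belongs to $\cT_p^+$ whenever $T_1$ and $T_2$ do.

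For $\varepsilon>0$, let $Q_0$ maximize $\Tr(Q+\varepsilon I)^{1/2}$ over the closure of this set. Put $D=(Q_0+\varepsilon I)^{1/2}$ and $\tau=\Tr D$. First-order optimality gives
\[
\Tr(D^{-1}A_T^*A_T)\le\Tr(D^{-1}Q_0)\le\tau .
\]
With $\phi_i=D^{1/2}e_i$ and $M_T=A_TD^{-1/2}$, we therefore have
\[
Tx_i=M_T\phi_i,\qquad\|M_T\|_{S_2}^2\le\tau,\qquad\sum_i\|\phi_i\|^2=\tau.
\]
As in \cite{THD}, the linear term is at most $\sqrt\tau\,\E\|\sum\sigma_iy_i\phi_i^*\|_{S_2}\le\tau$. By \eqref{eq:gauss} for $M_T$ and the contraction principle, the norm term is at most
\[
\sqrt{\pi\tau/2}\ \E\sup_{\|b\|\le1}\sum_i\sigma_i|\ip b{\phi_i}|\le\sqrt{\pi/2}\ \tau.
\]
As $\varepsilon\to0$, $\tau$ tends to $\sup_T\|A_T\|_{S_1}$. Finally, \eqref{eq:dyadic} with $m=1$ gives
\[
\|A_T\|_{S_1}\le\sum_{j\ge1}2^{j/2}\|\Pi_jA_T\|_{S_2}\le\sqrt N\sum_{j\ge1:\,2^{j-1}\le N}2^{j/2}\alpha_{2^{j-1}}.
\]

\paragraph{Part (iii).}
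Let $w:X\to\ell_2^m$ be flat, and let $u:\ell_2^m\to X$ satisfy $\ell(u)\le1$. For $2k-1\le m$, put $s=s_{2k-1}(wu)$. On a subspace of dimension $2k-1$ we have $\|wuz\|\ge s\|z\|$. By weak cotype $q$, on a subspace of codimension less than $k$ we have $\|uz\|\le Ck^{-1/q}\|z\|$. Let $u_0:\ell_2^k\to X$ be the restriction of $u$ to a $k$-dimensional subspace of their intersection.

Let $\Gamma$ be a $k\times n$ standard Gaussian matrix with $n=\lceil k^{2/q}\rceil$. By (F4), $\E\|u_0\Gamma\|\le C$. Therefore
\[
C\|w\|_p^+\ge\E\|wu_0\Gamma\|_{S_p}\ge s\,n^{1/p-1/2}\,\E\|\Gamma\|_{S_2}\ge cs\,n^{1/p}\sqrt k .
\]
Thus $s_{2k-1}(wu)\le Ck^{-1/2-2/(pq)}\|w\|_p^+$. Since $2/(pq)<1/2$, summing the singular values gives
\[
\ell^*(w)\le Cm^{1/2-2/(pq)}\|w\|_p^+.
\]
By \eqref{eq:residual}, $a_{\lfloor m/16\rfloor+1}(w)\ge1/4$, so weak type $r$ gives $\ell^*(w)\ge cm^{1/r'}$. Hence every flat map satisfies $\|w\|_p^+\ge cm^\gamma$.

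Now let $v\in\cT_p^+$ be nonzero and of finite rank. Apply Lemma~\ref{lem:flatten} with $\beta=\gamma$. We get $cm^\gamma\le\|w\|_p^+\le m^\gamma/M$, so $M\le C$. This proves $\alpha_k\le Ck^{-\gamma}$. Since $\gamma\le1/p<1/2$, part (ii) gives the bound on $\rho_N$. \qed

\subsection{Proof of Lemma~\ref{lem:erm}}

Expand the loss as $\|y\|^2+(\|Tx\|^2-2\ip{Tx}y)$. The first part contributes at most $N^{-1/2}$ to $\cR_N$. The second vanishes at $T=0$, so removing the absolute value costs a factor $2$. The square is $2$-Lipschitz on $[0,1]$, and the contraction principle gives $\cR_N(\cT)\le N^{-1/2}+4\rho_N(\cD)$. With \eqref{eq:chain}, this proves the first two statements in \eqref{eq:rates}.

For the third, note that $\cD-\cD\subset4\cD$. This is clear for $\cT_p^+$. For $\cT_p^a$ it follows from $a_{2k-1}(T-T')\le a_k(T)+a_k(T')$. Let $T$ be the target and $\hat T$ the output of ERM. For $0<t\le2$, define
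\[
\psi_t(s)=\min\{1,(2s/t-1)_+\},\qquad
\cF_t=\{x\mapsto\psi_t(\|(T'-T)x\|):T'\in\cT\}.
\]
If $\cF_t$ shatters $d$ points at scale $c_0$, the contraction principle gives $c\,d\le(8/t)\,d\,\rho_d(\cD)$. Its fat-shattering dimension is therefore at most $d_t=Ct^{-1/\gamma}$, where we may assume $d_t\ge1$.

Let $t\ge t_0=AN^{-\gamma}$, with $A\ge2$ large enough that $d_t\le N$. The empirical risk of $\hat T$ is at most $N^{-3}$, so $\|(\hat T-T)x_n\|\le1/N\le t/2$ for every $n$. The corresponding member of $\cF_t$ thus vanishes on the sample. Draw a second sample $x_1',\dots,x_N'$, and put
\[
\Xi=\max\big\{\#\{n:f(x_n')=1\}:\ f\in\cF_t,\ f(x_1)=\dots=f(x_N)=0\big\}.
\]
For a fresh input $x$, we have $\Pr(\|(\hat T-T)x\|\ge t)\le\E\,\Xi/N$.

Condition on the unordered pairs $\{x_n,x_n'\}$, and take a $\frac14$-net $\mathcal N$ of $\cF_t$ on these $2N$ points from (F5). If $\Xi\ge k$, some member of the net is at most $1/4$ on the whole first sample and at least $3/4$ on $k$ or more points of the second. For a fixed member this prescribes the order of at least $k$ pairs, which has probability at most $2^{-k}$. Hence
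\[
\E\,\Xi\le C(1+\E\log|\mathcal N|)\le Cd_t\log^2(4N/d_t).
\]
Fix $\theta\in(2\gamma,1)$. The tail probability above is then at most $C(d_t/N)^\theta$ for $t_0\le t\le2$, and it is zero for $t>2$. Integrating,
\[
\E\|(\hat T-T)x\|^2\le t_0^2+CN^{-\theta}\int_{t_0}^\infty t^{1-\theta/\gamma}\,dt\le CN^{-2\gamma}.
\]
This proves the lemma. \qed

\section{Conclusion}

For $p>2$, we have determined how far the Hilbert space assumption on the inputs in \cite{THD} can be relaxed. The rate $N^{-1/p}$ holds for the smallest Schatten ball exactly under weak type 2, and for the largest exactly on weak Hilbert spaces. On other spaces the definition of the ball matters. On $L_{4/3}$ with $p=4$, for example, the ball defined by approximation numbers is learned at the optimal proper rate $N^{-1/8}$, while the largest ball cannot be learned at all.

Some questions are not settled here. The positive half of Theorem~\ref{thm:threshold} uses Ramsey's theorem, and we do not know whether the rate is always polynomial when Lemma~\ref{lem:rho}(iii) does not apply. We have not determined the agnostic rates of improper learners, and we have not treated output spaces without an inner product.

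\end{document}
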